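\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\def\V{\mathcal V}
\def\OO{\mathcal O}
\def\CC{\mathcal C}
\def\NN{\mathcal N}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Set-Based Confidence with Stubborn Agents:\\ Sharp Convergence Criteria and Oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Set-based Confidence Opinion Dynamics (SCOD), in which a regular agent with opinion $\xi$ averages the opinions in $\xi+\OO$ and stubborn agents never move. Zabarianska and Proskurnikov proved convergence for a symmetric set $\OO\ni0$ when all stubborn agents hold one opinion. For symmetric neighborhoods of zero, we replace this requirement by a weaker geometric condition. It follows that the Hegselmann-Krause model in an \emph{arbitrary} norm converges whenever the stubborn opinions are collinear, in particular with two stubborn agents. This is sharp for \emph{every} non-Euclidean norm: three stubborn agents and a suitable group of regular ones produce robust periodic solutions of any sufficiently large period.

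We also classify the closed sets $\OO\ni0$, assumed to be symmetric or to contain a neighborhood of zero, that guarantee convergence with arbitrary stubborn agents. They are the linear subspaces, and the centered ellipsoids and stripes within subspaces. Along the way, we show that the confidence graph can switch forever in the Euclidean plane, answering a question of Chazelle and Wang.
\end{abstract}

\section{Introduction}

In the Hegselmann-Krause (HK) model~\cite{HK}, each agent repeatedly averages the opinions in a ball around its own; see~\cite{survey} for a survey. Zabarianska and Proskurnikov~\cite{ZP24} replaced the ball by a general confidence set $\OO$ and called the resulting model SCOD. Their main theorem gives convergence when $\OO$ is symmetric and all stubborn agents agree. They asked when stubborn agents cause oscillations.

Several partial answers are available. For Euclidean balls, Chazelle and Wang~\cite{CW} proved convergence with any stubborn agents. For other norms, convergence is known when the stubborn opinions are sufficiently close, or form tight clusters that are far apart (\cite{ZP25}; see also~\cite[Sect.~6.2]{PZ26}). Recently, Proskurnikov and Zabarianska~\cite{PZ26} found cycles of all periods with four stubborn agents and one regular agent for a class of norms that includes the $\ell_q$ norms, $q\ne2$, in dimension $d\ge3$. They also showed that their mechanism cannot work in the plane. The scalar cycles of Etesami and Touri~\cite{ET} concern a different model, in which the moving agents have unequal confidence radii.

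\subsubsection*{Objectives}
We determine, for each norm, how many stubborn agents are needed to destroy convergence. We also ask which confidence sets withstand any number of them.

\subsubsection*{Contributions}
\emph{(i)} For symmetric $\OO$, opinions converge if $\OO$ agrees with a Euclidean ball on the differences of points in the convex hull of the stubborn opinions, in the sense of Assumption~\ref{as.eucl} (Theorem~\ref{th.conv}). This covers a single stubborn opinion when $0\in\operatorname{int}\OO$~\cite{ZP24} and Euclidean balls~\cite{CW}. It also covers collinear stubborn opinions, at any distances, in any norm.

\noindent\emph{(ii)} For every non-Euclidean norm, including those in the plane, there are periodic solutions with exactly three stubborn agents (Theorem~\ref{th.three}). By (i), three is the minimum. The number of regular agents depends on the norm and the period.

\noindent\emph{(iii)} Among closed sets $\OO\ni0$ that are symmetric or contain a neighborhood of $0$, we find all those for which every solution converges (Theorem~\ref{th.class}).

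\subsubsection*{Structure of the paper}
Section~\ref{sec.model} recalls the model and presents oscillating examples. The theorems are stated in Section~\ref{sec.main} and proved in Section~\ref{sec.proofs}. Open problems are collected in Section~\ref{sec.concl}.

\section{The Model and Examples}\label{sec.model}

A set $\V$ of $n$ agents consists of \emph{stubborn} agents $\V_s$ and \emph{regular} agents $\V'$. Their opinions $\xi^i(t)\in\R^d$ form a matrix $\Xi(t)$. Stubborn opinions are constant, and for $i\in\V'$
\begin{equation}\label{eq.scod}
\xi^i(t+1)=\frac1{|\NN_i(t)|}\sum_{j\in\NN_i(t)}\xi^j(t),\qquad
\NN_i(t)=\{j\in\V:\xi^j(t)-\xi^i(t)\in\OO\}.
\end{equation}
We say that $i$ \emph{trusts} the members of $\NN_i(t)$; these relations form the \emph{confidence graph}. Regular agents with equal opinions stay together forever. A linear subspace containing all initial opinions contains all later ones, so a counterexample for a section of $\OO$ by a subspace is also one for $\OO$. A norm is \emph{Euclidean} if it comes from some inner product.

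\subsection{Previously Known Convergence Result}

The following assumptions come from~\cite{ZP24}. The first is in force throughout.

\begin{assum}[Self-confidence]\label{as.self} $0\in\OO$.\end{assum}
\begin{assum}[Symmetry]\label{as.sym} $\OO=-\OO$.\end{assum}
\begin{assum}[Local trust]\label{as.int} $0$ is an interior point of $\OO$.\end{assum}

\begin{proposition}[{\cite[Theorem~1 (B), (D)]{ZP24}}]\label{pr.zp}
Let Assumptions~\ref{as.self} and~\ref{as.sym} hold, and let all stubborn agents, if any, have the same opinion $\xi^*$. Then every opinion converges. If Assumption~\ref{as.int} also holds, each opinion is eventually constant or tends to $\xi^*$, and for $\V_s=\emptyset$ all are eventually constant.
\end{proposition}

\subsection{Gallery of Oscillations}

The examples below will rule out most confidence sets in Theorem~\ref{th.class}.

\begin{example}[Non-convex symmetric sets]\label{ex.nonconvex}
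Let $\OO=-\OO$ be closed and not convex. There are distinct $a,b\in\OO$ such that the open segment between them misses $\OO$. Put $h=(b-a)/3$ and place stubborn agents at $b$, $-a$, $h-b$, $h+a$. A single regular agent at $0$ trusts exactly the first two of them and moves to $(b-a)/3=h$. There it trusts exactly the last two and moves to $(3h-b+a)/3=0$.
\end{example}

\begin{example}[Scalar sets with a gap]\label{ex.gap}
Let $\OO\subset\R$ be a closed neighborhood of $0$ that is not an interval. After a reflection if necessary, there are $0<a<b$ with $b\in\OO$ and $(a,b)\cap\OO=\emptyset$. For large $N$, put $h=b/(N+3)$ and place one stubborn agent at $b$ and $N$ at $-h/N$. A single regular agent at $0$ trusts all of them and moves to $(b-h)/(N+2)=h$. There it loses the agent at $b$ and returns to $0$.
\end{example}

Without stubborn agents, the HK model with an asymmetric confidence interval terminates~\cite{PT}. With them, any asymmetry allows oscillations.

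\begin{example}[Asymmetric intervals]\label{ex.asym}
Let $\OO=[-1,u]$ with $u>1$, or $\OO=[-1,\infty)$. For large $N$, place $4N$ stubborn agents at $1+\frac1N$, another $10N$ at $-\frac12+\frac5{4N}$, and one at each point $-1+\frac{k}{15N}$, $k=-16,\dots,16$. Take $8$ regular agents at $\frac{x}{15N}$ and $N$ regular agents at $1+\frac yN$, where $|x|<17$, $x\notin\mathbb Z$, $|y|<2$ and $x\ne15y$.

The first regular group trusts $16-\lfloor x\rfloor$ of the agents near $-1$, and all other agents. The second trusts the agents near $1$ and no other stubborn agents; it trusts the first group if and only if $x>15y$. Hence, up to uniform errors $O(1/N)$,
\begin{equation}\label{eq.relay}
x^+=\lfloor x\rfloor+\tfrac12+y,\qquad y^+=\tfrac15\bigl(y+4\operatorname{sgn}(15y-x)\bigr).
\end{equation}
Let $q=\frac25(1+5^{-33})^{-1}$. Define $y_t=1-q5^{-t}$ and $r_t=t-\frac{33}2$ for $0\le t\le32$, extend both by $(r_{t+33},y_{t+33})=-(r_t,y_t)$, and put $x_t=r_{t-1}+y_{t-1}$. Then $|x_t-r_t|<\frac25$, so $\lfloor x_t\rfloor+\frac12=r_t$. Moreover, $x_0<0<15y_0$, $x_t<r_t<15y_t$ for $1\le t\le31$, and $x_{32}>15>15y_{32}$. The choice of $q$ gives $(y_{32}-4)/5=-y_0$. As the map~\eqref{eq.relay} is odd, $(x_t,y_t)$ is a $66$-periodic orbit, and it avoids the discontinuities.

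Near this orbit,~\eqref{eq.relay} sends a deviation $(\Delta x,\Delta y)$ to $(\Delta y,\Delta y/5)$. By induction, the exact solution started at $(x_0,y_0)$ stays within $O(1/N)$ of $(x_t,y_t)$ for all $t$. It therefore does not converge.
\end{example}

\begin{example}[A circular cylinder]\label{ex.cyl}
First let $\OO$ be the closed Euclidean disc of radius $3$ in $\R^2$. Place two stubborn agents at each of $(\pm3,0)$, $(0,\pm4)$, and one at each of the four \emph{corners} $(\pm3,\pm2)$. Regular agents $1,\dots,4$ have opinions
\[
(0,2+y_1),\quad(2,y_2),\quad(0,-2+y_3),\quad(-2,y_4),\qquad |y_i|\le0.02.
\]
Agent 2 trusts seven agents: $1,2,3$, the two at $(3,0)$, and the corners $(3,\pm2)$. Agent 1 trusts $4,1,2$ and the two at $(0,4)$; it also trusts the corners $(\pm3,2)$ exactly when $y_1=0$. Agents 4 and 3 behave symmetrically. The form of the opinions is preserved, and, with indices modulo $4$,
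\[
y_i^+=\frac{y_{i-1}+y_i+y_{i+1}}{D_i},\qquad
D_i=\begin{cases}5,& i\in\{1,3\}\text{ and }y_i\ne0,\\ 7,&\text{otherwise.}\end{cases}
\]
For $0<\eps\le0.01$ this gives
\[
\eps(2,-1,0,-1)\ \mapsto\ \tfrac\eps7(0,1,-2,1)\ \mapsto\ \tfrac\eps{49}(2,-1,0,-1).
\]
The opinions converge, but the confidence graph alternates forever.

Now replace $\OO$ by $\OO\times\R$. Let the third coordinate be initially $1$ for the corners and $0$ for all other agents. The graphs are unchanged. If the third coordinates had limits $z_i\in[0,1]$, the two updates of agent 1 would give $5z_1=z_1+z_2+z_4$ and $7z_1=z_1+z_2+z_4+2$. Then $z_2+z_4=4$, which is impossible.
\end{example}

Chazelle and Wang~\cite[Theorem~1.2]{CW} proved that the Euclidean confidence graph is eventually constant for all initial conditions if $d=1$, and for almost all if $d>1$. They asked whether the exception can be removed. The first half of Example~\ref{ex.cyl} shows that it cannot.

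\section{The SCOD with Several Stubborn Opinions}\label{sec.main}

Let $\V_s\ne\emptyset$. Denote by $\CC$ the convex hull of the stubborn opinions, and put $\CC-\CC=\{a-b:a,b\in\CC\}$. The next assumption replaces the requirement that $\CC$ be a point.

\begin{assum}[Euclidean confidence on the stubborn hull]\label{as.eucl}
There is a Euclidean norm $|\cdot|$ on $\R^d$ such that every $\zeta\in\CC-\CC$ with $|\zeta|<1$ lies in the interior of $\OO$, and every $\zeta\in\CC-\CC$ with $|\zeta|>1$ lies outside the closure of $\OO$.
\end{assum}

This implies Assumption~\ref{as.int}, and is equivalent to it when $\CC$ is a point. It places no restriction on the initial opinions of regular agents.

\subsection*{Main Results: Convergence and Its Limits}

\begin{theorem}\label{th.conv}
Under Assumptions~\ref{as.sym} and~\ref{as.eucl}, all opinions converge. There is a finite set $Z\subseteq\CC$, determined by $n$ and the stubborn opinions, such that each regular opinion is eventually constant or tends to a point of $Z$.
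\end{theorem}

\begin{theorem}\label{th.three}
Let $g$ be a seminorm on $\R^d$ such that $g^2$ is not a quadratic form, and let $\{g<1\}\subseteq\OO\subseteq\{g\le1\}$. For every sufficiently large $p$, there is a population with exactly three stubborn agents for which~\eqref{eq.scod} has a solution of least period $p$. After any sufficiently small change of the initial opinions, including the stubborn ones, the solution still approaches a solution of least period $p$.
\end{theorem}

\begin{corollary}\label{cor.norm}
Let $\OO$ be the open or closed unit ball of a norm, and let $L\subseteq\R^d$ be a subspace. All solutions whose stubborn opinions lie in a translate of $L$ converge, for all populations, if and only if the norm is Euclidean on $L$. In particular, for each non-Euclidean norm, the least number of stubborn agents that can prevent convergence is three.
\end{corollary}

\begin{proof}
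A Euclidean norm on $L$ extends to one on $\R^d$, and $\CC-\CC\subseteq L$, so Theorem~\ref{th.conv} applies (or Proposition~\ref{pr.zp}, if $\V_s=\emptyset$). For the converse, use Theorem~\ref{th.three} in $L$. Finally, every norm on a line is Euclidean.
\end{proof}

\begin{theorem}\label{th.class}
Let $\OO\ni0$ be closed and satisfy at least one of Assumptions~\ref{as.sym} and~\ref{as.int}. The following are equivalent:

(A) All solutions converge, for all populations and all stubborn opinions.

(B) $\OO=\{\xi\in L:Q(\xi)\le1\}$, where $L$ is a linear subspace and $Q$ is a positive semidefinite quadratic form on $L$ of rank $0$, $1$ or $\dim L$.
\end{theorem}

\subsection*{Discussion}

Theorem~\ref{th.conv} needs neither convexity nor boundedness. Let $\OO=\{g\le1\}$, where $g\ge0$ is continuous and $g(\tau\xi)=|\tau|g(\xi)$ for $\tau\in\R$. Suppose that the stubborn opinions lie on a line with direction $e$. Then Assumption~\ref{as.eucl} holds: choose $|e|=g(e)$ if $g(e)>0$, and $|e|$ small otherwise. This covers the $\ell_p$ balls with $p<1$, the stripes and the crosses considered in~\cite{ZP24}. The assumption also holds whenever $\CC-\CC\subseteq\operatorname{int}\OO$. The theorem does not subsume Proposition~\ref{pr.zp} when Assumption~\ref{as.int} fails, or the result of~\cite{ZP25} on distant clusters.

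The other parts of~\cite[Theorem~1]{ZP24} say that limits are equilibria and that agents at an equilibrium trust only equal opinions. Both fail for two stubborn opinions. Take $\OO=[-1,1]$ and stubborn agents at $0$ and $1$. A regular agent started at $-\frac12$ tends to $0$, which is not an equilibrium, while one started at $\frac12$ stays there.

Theorem~\ref{th.class} fails if both Assumptions~\ref{as.sym} and~\ref{as.int} are dropped. For $\OO=[0,1]$, all opinions are nondecreasing and bounded, and hence converge.

\section{Technical Proofs}\label{sec.proofs}

We need the following result on averaging inequalities~\cite[Theorem~5]{PCC}, in the form used in~\cite[Lemma~1]{ZP24}.

\begin{lemma}\label{lm.rai}
Let $W(t)$ be row-stochastic matrices with $w_{ii}(t)\ge\kappa$ and $w_{ij}(t)\ge\kappa w_{ji}(t)$ for all $i,j,t$ and some $\kappa>0$. If $0\le x(t+1)\le W(t)x(t)$ for all $t$, then $x(t)$ converges and the residuals $W(t)x(t)-x(t+1)$ are summable. Moreover, $x_i(\infty)=x_j(\infty)$ whenever $\sum_tw_{ij}(t)=\infty$.
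\end{lemma}

\subsection{Proof of Theorem~\ref{th.conv}}

Step~1 is the containment argument of~\cite{PCC,ZP24,ZP25}. The energy in Step~2 is standard for Euclidean balls~\cite{RMF,CW}. In our setting it can increase, and the errors are not known to be summable. Step~3 overcomes this using the finiteness of the set of critical values, an idea familiar from stochastic approximation~\cite{BHS}. Step~4 adapts the distinction between free and trapped agents from~\cite{CW}.

Distances refer to the norm of Assumption~\ref{as.eucl}, and $\|\Xi\|^2=\sum_i|\xi^i|^2$. Fix $R>0$ with $\{|\zeta|<R\}\subseteq\OO$.

\subsubsection*{Step 1 - Containment}
For $i\in\V'$, put $x_i(t)=\dist(\xi^i(t),\CC)$. For distinct $i,j\in\V'$, let $w_{ij}(t)=1/|\NN_i(t)|$ if $j\in\NN_i(t)$ and $w_{ij}(t)=0$ otherwise. Choose $w_{ii}(t)$ to make the row sums $1$. The distance to $\CC$ is convex and vanishes at stubborn opinions, so
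\[
x_i(t+1)\le\sum_{j\in\V'}w_{ij}(t)x_j(t)-\frac{|\NN_i(t)\cap\V_s|}{|\NN_i(t)|}\,x_i(t).
\]
By symmetry of $\OO$, Lemma~\ref{lm.rai} applies with $\kappa=1/n$. Let $J=\{i:x_i(\infty)>0\}$. For large $t$, there is no trust between $J$ and $\V'\setminus J$. Since the residuals are summable, members of $J$ eventually trust no stubborn agent either. They then form a separate SCOD without stubborn agents, which terminates by Proposition~\ref{pr.zp}. After deleting $J$ and shifting time, we may assume that $\dist(\xi^i(t),\CC)\to0$ for all $i$.

\subsubsection*{Step 2 - An Approximate Lyapunov Function}
Keep the stubborn opinions fixed. Let $\mathcal P$ be the set of unordered pairs of distinct agents with at least one regular member. For a graph $G\subseteq\mathcal P$, let $T_G$ be the averaging update along $G$ (with self-loops), and put
\[
E_G(\Xi)=\sum_{\{i,j\}\in G}|\xi^i-\xi^j|^2+|\mathcal P\setminus G|,\qquad
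E(\Xi)=\min_GE_G(\Xi)=\sum_{\{i,j\}\in\mathcal P}\min\{|\xi^i-\xi^j|^2,1\}.
\]
Let $\delta=T_G\Xi-\Xi$, and let $k_i$ be the degree of $i$ in $G$. For regular $i$ we have $\sum_{j:\{i,j\}\in G}(\xi^j-\xi^i)=(k_i+1)\delta^i$, and for stubborn $i$ we have $\delta^i=0$. Expanding the squares gives
\[
E_G(T_G\Xi)-E_G(\Xi)=-2\sum_i(k_i+1)|\delta^i|^2+\sum_{\{i,j\}\in G}|\delta^i-\delta^j|^2\le-2\|\delta\|^2.
\]
Let $G_t$ consist of the pairs in $\mathcal P$ whose difference at time $t$ lies in $\OO$. With $e_t=E(\Xi(t))$, $\eps_t=E_{G_t}(\Xi(t))-e_t\ge0$ and $\delta_t=\Xi(t+1)-\Xi(t)$, we obtain
\begin{equation}\label{eq.energy}
e_{t+1}\le e_t+\eps_t-2\|\delta_t\|^2.
\end{equation}
We claim that $\eps_t\to0$. Otherwise, along a subsequence, the difference $\zeta_t$ of some pair tends to a point $\zeta$, with either $\zeta_t\in\OO$ and $|\zeta|>1$, or $\zeta_t\notin\OO$ and $|\zeta|<1$. By Step~1, $\zeta\in\CC-\CC$, so both cases contradict Assumption~\ref{as.eucl}.

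\subsubsection*{Step 3 - Vanishing Increments}
The fixed points of $T_G$ are the stationary points of the nonnegative quadratic function $E_G$ of the regular opinions. They form the nonempty affine space $F_G$ on which $E_G$ attains its minimum $\mu_G$. The maps $T_G$ are affine and finite in number, so there is $c>0$ such that, for all $G$ and $\Xi$,
\begin{equation}\label{eq.error}
\dist(\Xi,F_G)\le c\|T_G\Xi-\Xi\|,\qquad E_G(\Xi)-\mu_G\le c\|T_G\Xi-\Xi\|^2.
\end{equation}
Thus $\dist(e_t,\mathcal M)\le\eps_t+c\|\delta_t\|^2$, where $\mathcal M$ is the finite set of all $\mu_G$.

Suppose that the bounded sequence $e_t$ diverges. Choose $a\notin\mathcal M$ strictly between its lower and upper limits, and put $\eta=\dist(a,\mathcal M)/2$. Let $t$ be large. If $e_t\le a-\eta$, then $e_{t+1}\le a$ by~\eqref{eq.energy}. If $a-\eta<e_t\le a$, then $c\|\delta_t\|^2\ge\eta-\eps_t$, and~\eqref{eq.energy} gives $e_{t+1}\le e_t$. Hence $e_t\le a$ for all large $t$, a contradiction. So $e_t$ converges, and $\delta_t\to0$ by~\eqref{eq.energy}.

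\subsubsection*{Step 4 - Convergence}
Call a connected component of the restriction of $G$ to $\V'$ \emph{free} if none of its members is adjacent in $G$ to a stubborn agent. At a point of $F_G$, the maximum principle shows that the opinions in a free component coincide. In the other components, they are uniquely determined by $G$ and lie in $\CC$. Let $Z$ be the finite set of all these values, over all graphs on at most $n$ agents with the given stubborn opinions.

Let $K_i(t)$ be the component of a regular agent $i$ for $G_t$. By Step~3 and~\eqref{eq.error}, there is a nonincreasing sequence $\gamma_t\to0$ such that $\|\delta_t\|\le\gamma_t$ and
\begin{equation}\label{eq.alt}
\dist(\xi^i(t),Z)>\gamma_t\ \Longrightarrow\ K_i(t)\text{ is free and its opinions have diameter at most }\gamma_t.
\end{equation}
If $\dist(\xi^i(t),Z)\to0$, then $\xi^i(t)$ converges to a point of $Z$, because $Z$ is finite and $\delta_t\to0$.

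Otherwise, choose $t$ with $\dist(\xi^i(t),Z)>2\gamma_t$ and $3\gamma_t<R$. By~\eqref{eq.alt}, $K=K_i(t)$ is a free clique. At time $t+1$ its members share an opinion $\zeta$ with $\dist(\zeta,Z)>\gamma_t$. Suppose that $\tau>t$, that $K_i(\tau-1)=K$, and that all members of $K$ hold $\zeta$ at time $\tau$. Then $K_i(\tau)\supseteq K$ is free and has diameter at most $\gamma_t$. Each of its members was within $3\gamma_t<R$ of $i$ at time $\tau-1$, and so belongs to $K$. Therefore $K_i(\tau)=K$, and its members keep the opinion $\zeta$. By induction, $\xi^i(\tau)=\zeta$ for all $\tau>t$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th.three}}

By the Jordan-von Neumann theorem~\cite{JvN}, $g$ violates the parallelogram law for some two vectors. These span a plane. On it $g$ is a norm, since otherwise it would be the absolute value of a linear functional and would obey the law. We work in this plane, identified with $\R^2$, and measure distances by $g$.

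We shall arrange clusters of regular agents in equilibrium along three rays, each held by one stubborn agent at its far end. One more agent will circle around the common origin of the rays. Clusters of unequal sizes are also used in~\cite{HOW} to obtain oscillations in a heterogeneous model.

\subsubsection*{Step 1 - Choosing the Rays}
Let $S=\{g=1\}$. All but countably many $s\in S$ are \emph{smooth}, meaning that $\nu(s)=\nabla g(s)$ exists. Then $\nu(s)^\top s=1$ and $|\nu(s)^\top\xi|\le g(\xi)$. For smooth $s_1,s_2,s_3$, write
\[
\nu_j=\nu(s_j),\qquad M_{jk}=\nu_j^\top s_k,\qquad P_{jk}=M_{jk}M_{kj},\qquad A(a)=\sum_{j=1}^3a_js_j\nu_j^\top.
\]
Call the triple a \emph{tripod} if $0$ is interior to its convex hull and $\min\{M_{jk},M_{kj}\}<0$ for all $j\ne k$. A tripod is \emph{obtuse} if $M_{jk}<0$ for all $j\ne k$.

\begin{lemma}\label{lm.tripod}
Every non-Euclidean norm on $\R^2$ has a tripod such that $A(a)$ has non-real eigenvalues for some $a_1,a_2,a_3>0$.
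\end{lemma}

\begin{proof}
By the Cauchy-Binet formula, the discriminant of $A(a)$ is
\[
D(a,P)=(\tr A)^2-4\det A=\Bigl(\sum_ja_j\Bigr)^2-4\sum_{j<k}a_ja_k(1-P_{jk}).
\]
Suppose that $D(a,P)\ge0$ for all tripods and all positive $a$. We show that $S$ is an ellipse. Sums and products of the $P_{jk}$ are taken over $j<k$.

\emph{(a) In every tripod, $P_{jk}\ge0$.} Take $a_j=a_k=1$ and let the third coefficient tend to $0$. Then $D\to4P_{jk}$.

\emph{(b) In an obtuse tripod, $X=M_{12}M_{23}M_{31}$ equals $Y=M_{21}M_{32}M_{13}$.} The matrix $(M_{jk})$ has rank at most two. Its determinant vanishes, which reads
\begin{equation}\label{eq.det}
\textstyle\sum P_{jk}+|X|+|Y|=1.
\end{equation}
Also $XY=\prod P_{jk}$. If $X\ne Y$, then $\sum P_{jk}+2(\prod P_{jk})^{1/2}<1$. Choose $\lambda>1$ so that equality holds for $\tilde P=\lambda P$. The symmetric matrix with unit diagonal and off-diagonal entries $-\tilde P_{jk}^{1/2}$ is singular and has positive principal minors of order two. It is therefore the Gram matrix of three pairwise non-parallel unit vectors $e_j$ in the Euclidean plane, with negative mutual inner products.

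The matrices $e_je_j^\top$ form a basis of the symmetric $2\times2$ matrices, so $I=\sum a_je_je_j^\top$ for some $a$. Evaluate this bilinear form on $e_2,e_3$ rotated by a right angle:
\[
e_2^\top e_3=a_1\bigl(e_2^\top e_3-(e_1^\top e_2)(e_1^\top e_3)\bigr).
\]
Thus $a_1>0$, and likewise $a_2,a_3>0$. Now $D(a,\tilde P)$ is the discriminant of $I$, so $D(a,P)<D(a,\tilde P)=0$, a contradiction.

\emph{(c) If $(s,s_2,s_3)$ is an obtuse tripod for all smooth $s$ in an arc of $S$, then this arc lies on an ellipse centered at $0$.} By (b), $\nu(s)^\top Bs=0$, where
\[
B=M_{23}s_2\nu_3^\top-M_{32}s_3\nu_2^\top.
\]
Here $\tr B=0$, and $\det B=P_{23}(1-P_{23})>0$ by~\eqref{eq.det}. So $B$ has no real eigenvector and $B^2$ is scalar. The quadratic form $Q(\xi)=\det(\xi,B\xi)$ is therefore definite, and its derivative at $\xi$ in the direction $B\xi$ is zero. At smooth points of the arc, $Bs$ spans the tangent line. Hence $Q$ has zero derivative almost everywhere along the arc, parametrized by length, and is constant on it.

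\emph{(d) $S$ contains no segment.} Suppose that it contains an open segment with direction $e\in S$ and gradient $\nu_1$, so that $\nu_1^\top e=0$. Choose smooth $s_2$ near $e$ and $s_3$ near $-e$ with $\nu_1^\top s_2<0$ and $\nu_1^\top s_3<0$. Then $M_{23}$ and $M_{32}$ are near $-1$, and $(s,s_2,s_3)$ is a tripod for every $s$ in the segment. By (a), the affine functions $\nu_2^\top s$ and $\nu_3^\top s$ are nonpositive on the open segment. They are nonconstant, because $\nu_2^\top e$ and $\nu_3^\top e$ are near $\pm1$, and so they are negative. By (c), the segment lies on an ellipse, which is absurd.

\emph{(e) $S$ is an ellipse.} Fix any $s\in S$. As in the classical construction of an inscribed affine-regular hexagon, continuity gives $s_2,s_3\in S$ with $s+s_2+s_3=0$. Take a subgradient of $g$ at one of these three points. Its values at the other two sum to $-1$. Each exceeds $-1$, by (d) and because no two of the points are opposite. Hence both are negative. Limits of subgradients are subgradients, so these strict inequalities persist for all nearby triples. After moving $s_2,s_3$ to nearby smooth points, we can apply (c) to an arc around $s$. Two ellipses that share an arc coincide, and $S$ is connected. Thus $S$ is a centered ellipse, and $g$ is Euclidean.
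\end{proof}

Fix a tripod given by Lemma~\ref{lm.tripod}. Since $P_{jk}\le1$ and $\det A(a)>0$ for one positive $a$, we have $\det A(a)>0$ for all positive $a$. On this connected set, the continuous function $\tr A/(2\sqrt{\det A})$ takes a value below $1$ and is unbounded as $a\to(1,0,0)$. It thus equals $\cos(2\pi/p)$ somewhere, for each sufficiently large $p\ge3$. Rescale $a$ so that $\det A=1$. Then $A$ is similar to the rotation by $2\pi/p$, and there is a sequence $z_t$ of least period $p$, with $p$ distinct values spanning the plane, such that
\begin{equation}\label{eq.rot}
z_{t+1}=\sum_ja_j(\nu_j^\top z_t)s_j.
\end{equation}
Fix also $\omega_j>0$ with $\sum\omega_j=1$ and $\sum\omega_js_j=0$.

\subsubsection*{Step 2 - A Weighted Equilibrium}
For now, clusters have positive real masses $m_i$. Two clusters are adjacent if their distance is below $1$; no distance will equal $1$. A cluster is \emph{balanced} if the force $f_i=\sum m_k(\xi^k-\xi^i)$, summed over the adjacent clusters $k$, is zero.

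At the origin, put a \emph{hub} of mass $\eps^2\mu$. Here $\mu$ will be chosen large, and then $\eps$ small. We describe one ray $\{rs_j:r>0\}$ by the coordinate $r$, omitting the index $j$. Let $\psi_1<\dots<\psi_{K+1}$ list the distinct numbers among $0$ and the $\nu^\top z_t$. Note that $K\ge1$. Put $\theta_k=(\psi_k+\psi_{k+1})/2$ for $1\le k\le K$. The ray carries the following clusters:
\[
\begin{array}{c|cccc}
\text{cluster}&\mathsf b_0&\mathsf b_k\ (1\le k\le K)&\mathsf c_l\ (1\le l\le K)&\mathsf c_{K+1}\\\hline
\text{coordinate}&1+\eps\theta_0&1+\eps\theta_k&2+\eps\psi_l&2+\eps\psi_{K+1}\\
\text{mass}&H&\eps\beta_k&\eps\gamma_l&a
\end{array}
\]
The unknowns are $H,\beta_k,\gamma_l>0$ and $\theta_0<\psi_1$.

For small $\eps$, the $\mathsf b$-clusters are mutually adjacent, and so are the $\mathsf c$-clusters. Further, $\mathsf b_k$ is adjacent to $\mathsf c_l$ exactly when $l\le k$, and to the hub exactly when $\theta_k<0$. Different rays do not interact. Indeed, if $M_{jk}<0$ and $r,r'\ge1-O(\eps)$, then
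\begin{equation}\label{eq.sep}
g(rs_j-r's_k)\ge r+r'|M_{jk}|\ge(1-O(\eps))(1+|M_{jk}|)>1.
\end{equation}

We require that all clusters of the ray except $\mathsf c_{K+1}$ be balanced, and that the ray exert the force $\omega s$ on the hub. Divide these scalar equations by $1$ for the hub, by $\eps$ for $\mathsf c_l$ and $\mathsf b_k$, and by $\eps^2$ for $\mathsf b_0$. They become
\begin{align*}
\text{hub:}&\quad H-\omega+O(\eps)=0,\\
\mathsf c_l:&\quad a(\psi_{K+1}-\psi_l)-\textstyle\sum_{k\ge l}\beta_k+O(\eps)=0,&&1\le l\le K,\\
\mathsf b_0:&\quad \textstyle\sum_{k=1}^K\beta_k(\theta_k-\theta_0)-\mu+O(\eps)=0,\\
\mathsf b_k:&\quad H(\theta_0-\theta_k)+\textstyle\sum_{l\le k}\gamma_l+O(\eps)=0,&&1\le k\le K.
\end{align*}
Each remainder is $\eps$ times a polynomial in $\eps$ and the unknowns. At $\eps=0$, the equations are solved successively by
\begin{equation}\label{eq.masses}
H=\omega,\quad\beta_k=a(\psi_{k+1}-\psi_k),\quad
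\theta_0=\frac{\sum\beta_k\theta_k-\mu}{\sum\beta_k},\quad\gamma_k=\omega(\theta_k-\theta_{k-1}).
\end{equation}
Choose $\mu>0$ so that $\theta_0<\psi_1$ on all three rays. All masses are then positive. The Jacobian with respect to $(H,\beta,\theta_0,\gamma)$ is block triangular with nonsingular diagonal blocks. By the implicit function theorem, for small $\eps>0$ there is an exact solution within $O(\eps)$ of~\eqref{eq.masses}. The hub is balanced because $\sum\omega_js_j=0$.

The cluster $\mathsf c_{K+1}$ is pulled toward the origin. Add a cluster $\mathsf q$ at coordinate $3+\eps\theta_K$. It is adjacent only to $\mathsf c_{K+1}$, at distance $\rho=1-\eps(\psi_{K+1}-\theta_K)\in(0.9,1)$. Choose its positive mass to balance $\mathsf c_{K+1}$. The hub and all $\mathsf b$- and $\mathsf c$-clusters form the \emph{core}, which is now balanced.

\subsubsection*{Step 3 - The Cycle of a Weightless Agent}
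Consider a point $\zeta=\eps z_t+O(\eps^2)$. On a given ray, let $\nu^\top z_t=\psi_l$ and $0=\psi_{l_0}$. Differentiability of $g$ at $s$ gives
\[
g\bigl((1+\eps\theta_k)s-\zeta\bigr)=1+\eps(\theta_k-\psi_l)+o(\eps).
\]
For small $\eps$, the clusters $\mathsf b_0,\dots,\mathsf b_{l-1}$ are thus at distance less than $1$ from $\zeta$, and the other clusters of the ray are at distance greater than $1$. The sum of mass times coordinate over $\mathsf b_0,\dots,\mathsf b_{l_0-1}$ is exactly $\omega$, by the hub equation. By~\eqref{eq.masses}, the same sum over $\mathsf b_0,\dots,\mathsf b_{l-1}$ is
\[
\omega+\eps a(\psi_l-\psi_{l_0})+O(\eps^2)=\omega+\eps a\,\nu^\top z_t+O(\eps^2).
\]
The total mass adjacent to $\zeta$, including the hub, is $1+O(\eps)$. By~\eqref{eq.rot}, its barycenter is $\eps z_{t+1}+O(\eps^2)$. This barycenter depends only on $t$ modulo $p$; call it $\zeta_{t+1}$.

Fix $\eps$ small enough for all of the above to hold, also with $\zeta=\zeta_t$. We obtain $p$ distinct points $\zeta_t$, none at distance exactly $1$ from a cluster, such that $\zeta_{t+1}$ is the barycenter of the clusters adjacent to $\zeta_t$. From now on, constants may depend on $\eps$.

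\subsubsection*{Step 4 - Three Stubborn Agents}
Let $N$ be large. Replace each cluster of mass $m_i$ by $n_i=\lceil Nm_i\rceil$ regular agents. On a given ray, put $\ell_0=n_{\mathsf q}$ and $T=\rho\,\ell_0\,n_{\mathsf c_{K+1}}$. Beyond $\mathsf q$, append clusters of sizes $h_1,\ell_1,h_2,\ell_2,\dots$, where
\[
\ell_k=\lceil\ell_{k-1}/2\rceil,\qquad h_k=\lceil T/(0.9\,\ell_k)\rceil.
\]
Stop at the first $\ell_k=1$ and make that single agent stubborn. Place consecutive clusters of sizes $n',n''$ at distance $T/(n'n'')$. This rule also holds for $\mathsf c_{K+1}$ and $\mathsf q$. Call $\mathsf q$ and the new clusters the \emph{tail}. It has $O(\log N)$ clusters.

Since $T/\ell_k\ge T/\ell_0\to\infty$, the gap between $h_k$ and $\ell_k$ lies in $[0.89,0.9]$ for large $N$. The gap between $\ell_{k-1}$ and $h_k$ then lies in $[0.44,0.9]$. With~\eqref{eq.sep}, this shows that a regular tail cluster is adjacent only to its predecessor and successor. If its size is $n'$, they exert opposite forces of magnitude $T/n'$, so it is exactly balanced.

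Denote the positions of all clusters by $\bar\xi^i$. There is $\sigma>0$, independent of $N$, such that all distances between clusters, and between clusters and the points $\zeta_t$, differ from $1$ by more than $2\sigma$.

Let $W$ be the averaging matrix of this configuration: $W_{ik}=n_k/d_i$ if $k$ equals or is adjacent to $i$, and $W_{ik}=0$ otherwise, where $d_i$ normalizes the row. The adjacency graph is connected. Hence there is a unique vector $v\ge0$ that vanishes at the stubborn agents and satisfies, at regular clusters,
\begin{equation}\label{eq.barrier}
v_i=\sum_kW_{ik}v_k+\mathbf 1_{\rm core}(i).
\end{equation}
Multiplying by $n_id_iv_i$ and summing gives
\[
\sum_{\{i,k\}\text{ adjacent}}n_in_k(v_i-v_k)^2=\sum_{i\in\rm core}n_id_iv_i\le O(N^2)\max v.
\]
Every edge has $n_in_k\ge\kappa N^2$ for a constant $\kappa>0$, and every cluster is joined to a stubborn agent by $O(\log N)$ edges. Apply the Cauchy-Schwarz inequality along such a path from a maximizer of $v$. It bounds the left side below by $\kappa N^2(\max v)^2/O(\log N)$. Therefore
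\begin{equation}\label{eq.log}
\max v=O(\log N).
\end{equation}

\subsubsection*{Step 5 - The Periodic Solution}
Start the clusters at $\bar\xi^i$ and add one regular agent, the \emph{rover}, at $\zeta_0$. Put $y^i(t)=\xi^i(t)-\bar\xi^i$. Suppose that at time $t$ all $g(y^i(t))\le\sigma$ and the rover is within $\sigma$ of $\zeta_t$. The trust relations are then those described above, so each regular cluster satisfies
\[
y^i(t+1)=\sum_kW_{ik}y^k(t)+u^i(t),\qquad g(u^i(t))\le\frac cN\mathbf 1_{\rm core}(i).
\]
The error in the core comes from rounding the masses and from the rover's weight $O(1/N)$. The constant $c$ is independent of $N$ and $t$. Tail clusters have no error, because they are exactly balanced and do not trust the rover. By Step~3, the rover moves to within $\max_ig(y^i(t))+O(1/N)$ of $\zeta_{t+1}$.

By~\eqref{eq.barrier}, the bound $g(y^i(t))\le cv_i/N$ passes from $t$ to $t+1$. It holds at $t=0$. For large $N$, induction and~\eqref{eq.log} now show that all deviations, including the rover's, remain $O(N^{-1}\log N)<\sigma/2$ forever.

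The confidence graphs are thus $p$-periodic, and $p$ consecutive updates form a fixed affine map of the regular opinions. At each step, every regular agent has a self-loop and a path to a stubborn agent. So within $n$ steps every regular agent gives positive weight to a stubborn opinion, and a power of the affine map is a contraction. The solution therefore approaches a $p$-periodic sequence. That sequence obeys the same deviation bounds, and hence is itself a solution. Its least period is $p$ for large $N$, because the $\zeta_t$ are distinct.

Finally, averaging along the same graph does not increase the largest distance between corresponding opinions of two solutions. A sufficiently small perturbation of $\Xi(0)$ in $\R^{n\times d}$ therefore preserves all the graphs, and the preceding paragraph applies again. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th.class}}

\subsubsection*{Necessity}
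Assume (A). If $\OO\ne-\OO$, then Assumption~\ref{as.int} holds, and the section of $\OO$ by some line through $0$ is an asymmetric closed neighborhood of $0$. If this section is not an interval, Example~\ref{ex.gap} contradicts (A). If it is an interval, Example~\ref{ex.asym} does, after scaling and possibly reflection. So $\OO$ is symmetric, and it is convex by Example~\ref{ex.nonconvex}.

Consequently, $\OO$ is the closed unit ball of a seminorm $g$ on its linear span $L$. By Theorem~\ref{th.three}, $Q=g^2$ is a quadratic form. If $2\le\operatorname{rank}Q<\dim L$, a three-dimensional section of $\OO$ is linearly equivalent to the cylinder of Example~\ref{ex.cyl}, again contradicting (A). This proves (B).

\subsubsection*{Sufficiency}
Assume (B). Each opinion stays in its coset of $L$, and different cosets do not interact, so we may take $L=\R^d$. By Proposition~\ref{pr.zp}, we may assume $\V_s\ne\emptyset$. If $Q$ has full rank, Theorem~\ref{th.conv} applies. In the remaining cases it suffices to show that the graph is eventually constant, since the powers of a stochastic matrix with positive diagonal converge. This is obvious for $Q=0$.

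Let $Q=\varphi^2$ with $\varphi$ linear. The numbers $x_i=\varphi(\xi^i)$ follow the scalar model with confidence set $[-1,1]$ and the same graphs. These graphs stabilize by~\cite[Theorem~1.2]{CW}; here is a short proof. By Theorem~\ref{th.conv}, $x(t)\to x^*$. For large $t,t'$, both $G=G_t$ and $G'=G_{t'}$ occur infinitely often. Hence $x^*$ is fixed by $T_G$ and $T_{G'}$, and the graphs differ only on pairs with $|x_i^*-x_j^*|=1$.

Put $y=x(t)-x^*$ and $\lambda_{ij}=(x_i^*-x_j^*)(y_i-y_j)$. For such a pair, $|x_i(t)-x_j(t)|=1+\lambda_{ij}$, so it belongs to $G$ exactly when $\lambda_{ij}\le0$. Stationarity of $E_G$ and $E_{G'}$ at $x^*$ gives $\sum_G\lambda_{ij}=\sum_{G'}\lambda_{ij}=0$, whence
\[
\sum_{G'\setminus G}\lambda_{ij}=\sum_{G\setminus G'}\lambda_{ij}\le0.
\]
Every term on the left is positive, so $G'\subseteq G$. Exchanging $t$ and $t'$ yields $G=G'$. \hfill$\blacksquare$

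\section{Conclusions and Open Problems}\label{sec.concl}

For confidence defined by a norm, collinear stubborn opinions never prevent convergence, while three stubborn agents can do so unless the norm is Euclidean. For closed sets satisfying the hypotheses of Theorem~\ref{th.class}, only subspaces and their centered ellipsoids and stripes tolerate arbitrary stubborn agents. Three questions remain.

\subsubsection*{Population Size}
We have not estimated the number of regular agents in Theorem~\ref{th.three}. How small can it be for a given norm? With four stubborn agents and the norms treated in~\cite{PZ26}, one is enough.

\subsubsection*{Two Stubborn Agents}
Two stubborn agents cannot prevent convergence when $\OO=\{g\le1\}$ with $g\ge0$ continuous and absolutely homogeneous, but they can for a punctured interval~\cite[Example~4]{ZP24}. Exactly which symmetric sets tolerate them?

\subsubsection*{One-Sided Confidence}
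Which closed sets guarantee convergence when both Assumptions~\ref{as.sym} and~\ref{as.int} fail?

\end{document}
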